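# Certifying the Mode with Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnal, Cabannes and Perchet showed that the empirical mode of a batch of samples can be found with few yes/no questions, once a suitable search tree has been learnt from independent data. We ask what this task costs when there is a single batch and nothing is known about it. Suppose that $n$ samples take values among $m$ labels, and that the most frequent label occurs $f$ times. We give a deterministic algorithm that does not know $f$ and asks at most

$$n\log_2\frac nf+\frac nf\log_2\frac{mf}{n}+17n$$

questions. This is optimal up to a universal factor for every histogram, and neither leading constant can be lowered in general. Randomization reduces the second term to $O(\log m)$. It cannot reduce the first, which is $n$ times the min-entropy of the batch. The main tool is a questioning scheme that behaves like the Shannon code of the batch without knowing its frequencies.

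## 1. Introduction

Finding the most frequent label in a dataset should take less annotation than labelling all of it. Arnal, Cabannes and Perchet (2024), hereafter ACP, made this precise in a model where samples are accessed through yes/no questions. In a code tree fitted to the data, a mode of frequency $\hat p$ lies at depth about $\log_2(1/\hat p)$. Their Truncated Search algorithm therefore follows no sample much below that depth.

However, fitting the tree requires the very frequencies that the search tries to avoid reading. ACP resolve this with a stream of independent and identically distributed batches, each of which supplies the tree for the next. A box of ballots or a fixed dataset comes with no such stream. This paper asks whether a batch can serve as its own codebook, and determines what this costs.

### 1.1. The Mode Certification Problem

Let $\mathcal Y$ be a set of $m\ge2$ labels. A *batch* is an arbitrary sequence $(Y_1,\dots,Y_n)\in\mathcal Y^n$ with $n\ge 2$. Write

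$$N(y)=\#\{j: Y_j=y\},\qquad f=\max_y N(y).$$

We call $f$ the *top count*, and any label that attains it a *mode*. As in ACP, a *query* chooses an index $j$ and a set $S\subset\mathcal Y$, and reveals whether $Y_j\in S$. Queries are adaptive, and a sample may be queried again at any time.

**Problem 1.** *Knowing only $n$ and $\mathcal Y$, name a mode of the batch with certainty, using as few queries as possible.*

### 1.2. Related Work

The closest work is Truncated Search. It asks $O(1+\log(1/p_1))$ queries per sample when the batches are drawn from a distribution whose largest mass is $p_1$. Its analysis takes effect once the batch size exceeds a power of $m$, and the accompanying lower bound counts only one query per sample. Shah et al. (2020) study mode estimation with oracles that reveal whole samples or compare two samples.

The same queries were studied under the name of unary predicates by Gao et al. (1993), who proved that the maximum of a batch costs $\Theta(n+\log m)$ queries. A strategy is also a blackboard protocol among $n$ voters. In that language, Conitzer and Sandholm (2005) showed that plurality voting costs $\Theta(n\log m)$ bits in the worst case. Our results give the dependence on the winner's score.

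With comparisons between samples, the mode costs about $n\log_2(n/f)$ operations (Dobkin and Munro, 1980; see also Misra and Gries, 1982). Simulating one comparison deterministically takes order $\log m$ queries, so those algorithms do not transfer. Adaptive prefix codes (Vitter, 1987; Gagie and Nekrich, 2008) handle arbitrary sequences, but identify every sample and pay the Shannon entropy.

Several ingredients below are classical. Our splitting rule is a variant of that of Fano (1949). Weighting configurations to imitate random play comes from Erdős and Selfridge (1973) and from the liar games of Berlekamp (1964), and the betting language comes from Kelly (1956). Our adversaries elaborate on the deterministic lower bound for equality (Yao, 1979). Hashing is a standard way to look for frequent elements (Cormode and Muthukrishnan, 2005; Kuhn et al., 2008).

### 1.3. Performance Metrics

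A strategy is *exact* if it returns a mode of every batch, with probability one when it is randomized. We denote its number of queries by $T$.

The *histogram* $h$ of a batch is the sorted list of its nonzero counts. Let $D(h)$ be the minimum, over exact deterministic strategies, of the largest value of $T$ on batches with histogram $h$. This benchmark may be tuned to $h$, but must remain correct on every batch. Our algorithms know neither $h$ nor $f$.

From now on $\log$ is in base two, and $\log^+=\max(\log,0)$. For $1\le g\le n$, define

$$L(g)=\log\frac ng+\frac1g\log^+\frac{mg}{n}. \tag{1}$$

The first term is the Shannon length of a label that occurs $g$ times. The second is the cost of naming that label, shared among its $g$ occurrences. Since $mf\ge n$,

$$nL(f)=n\log\frac nf+\frac nf\log\frac{mf}n .$$

### 1.4. Summary of Contributions

| Exact strategies | Upper bound, on every batch | Lower bound |
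|---|---|---|
| Deterministic | $nL(f)+17n$ | $(nL(f)+17n)/53$ for every histogram, and $nL(f)-5n$ in the worst case |
| Randomized | $n\log(n/f)+23n+2\lceil\log m\rceil$ | $n\log(n/f)-3n$ for every histogram |
| Never returning to a sample | $n\lceil\log m\rceil$ | $(n-f)\log(m/e)$ in the worst case |

*Table 1. Numbers of queries, in expectation for randomized strategies. The bound $nL(f)-5n$ assumes $f\ge\log n$ and the hypotheses of Theorem 6(a). The last lower bound assumes those of Proposition 8.*

When $k=n/f$ is an integer, $nL(f)$ equals, up to $O(n)$, the logarithm of the number of batches made of $k$ labels occurring $f$ times each. Thus *certifying a mode of frequency $1/k$ costs as much as fully labelling a batch that uses only $k$ labels*, however many labels are actually present. For instance, a majority label can be certified deterministically with $O(n+\log m)$ queries.

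The contributions are the following.

1. A deterministic scheme that questions each sample for about its own Shannon length plus its share of the naming cost (Theorem 2).
2. A solution to Problem 1 obtained by truncating this scheme (Theorem 3), with matching lower bounds (Theorems 1, 5 and 6).
3. A description of what random questions save (Theorem 7), and a proof that returning to earlier samples is necessary (Proposition 8).

## 2. Certificates of the Mode

We first describe what a strategy knows, and what it must know before it stops.

**Definition 1 (Cells).** At any time, the *cell* $S_j$ is the set of labels consistent with the answers given about $Y_j$. The sample $j$ is *open* if $|S_j|\ge2$, and *identified* otherwise. For each label $y$, set

$$J(y)=\{j \text{ open}: y\in S_j\},\qquad V(y)=|J(y)|,$$

$$I(y)=\#\{j:S_j=\{y\}\},\qquad U(y)=I(y)+V(y).$$

We always have $I(y)\le N(y)\le U(y)$. Over time, $I(y)$ can only grow, while $J(y)$ and $U(y)$ can only shrink. A strategy must essentially bring every $U(y)$ down to $f$, which has the following cost.

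**Theorem 1 (Min-entropy lower bound).** *Fix any batch with top count $f$, and present it in a uniformly random order. Every exact strategy, deterministic or randomized, satisfies*

$$\mathbb E[T]\ge n\log(n/f)-3n .$$

### 2.1. Proofs

A deterministic strategy is a binary decision tree. The batches that reach a node form the *box* $\prod_jS_j$, and we discard nodes whose box is empty. We use two standard facts (Shannon, 1948).

- Among $Q$ nodes, none of which is an ancestor of another, one has depth at least $\log Q$.
- If a random input reaches each leaf with probability at most $\pi$, its expected depth is at least $\log(1/\pi)$.

There are finitely many batches, so almost every seed of an exact randomized strategy gives an exact deterministic strategy. Lower bounds against a random batch therefore extend to randomized strategies.

The *completion* of a strategy runs it, obtains its output $\hat y$, and then asks each sample whether it equals $\hat y$. This adds $n$ queries.

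**Lemma 1.** *If a batch with top count $f$ reaches a leaf of the completion of an exact deterministic strategy, then $U(y)\le f$ for all $y$ at that leaf.*

*Proof.* The output $\hat y$ is a mode of every batch in the box, and has the same count $f$ in all of them. For any $y$, the box contains a batch in which $y$ occurs $U(y)$ times. ∎

*Proof of Theorem 1.* Let $\hat p=N/n$, and consider a leaf of the completion reached by some reordering of the batch. By the AM–GM inequality and Lemma 1, $n$ independent draws from $\hat p$ fall in its box with probability

$$\prod_j\hat p(S_j)\le\Big(\frac1n\sum_j\hat p(S_j)\Big)^n=\Big(\frac1n\sum_y\hat p(y)U(y)\Big)^n\le (f/n)^n .$$

These draws have exactly the counts $N$ with probability

$$\frac{n!}{n^n}\prod_y\frac{N(y)^{N(y)}}{N(y)!}\ge\frac{n!}{n^n}\ge e^{-n},$$

and conditionally on this event they form a uniform reordering. A uniform reordering thus reaches each leaf with probability at most $(ef/n)^n$. Hence $\mathbb E[T]+n\ge n\log(n/f)-n\log e$. ∎

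## 3. Balanced Search without a Codebook

Suppose that every query used a fresh uniformly random set. After $r$ queries per sample, a label absent from the batch would remain in at least $g$ cells with probability at most $\binom ng2^{-rg}$. After $L(g)+\log e$ rounds, at most $n/g$ such labels would be left on average. Checking each of them on $g$ samples would take $n$ queries.

We imitate this deterministically, for all $g$ at once, by giving more weight to labels that survive in many cells. Labels that really occur cannot be eliminated, so the same weights will also decide when to count a label directly.

### 3.1. Splitting with Moving Weights

A weighted cell cannot always be cut into equal halves, and the weights change between two visits to a sample. Losing a fixed fraction of a bit at each visit would spoil the leading constants. The next rule loses only a bounded amount over the whole life of a sample.

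**Definition 2 (Split).** Let $S$ be the cell of an open sample, with weights $w:S\to[0,\infty)$. Sort $S$ by decreasing weight, and let $A$ be the shortest initial segment with $w(A)\ge w(S)/2$. If $w\equiv0$, use equal positive weights to define $A$. A *split* asks whether the sample lies in $A$. Its *odds* are

$$\rho=\begin{cases}2(1-1/|A|)&\text{if the answer is yes,}\\ 2&\text{if the answer is no.}\end{cases}$$

**Lemma 2.**

*(a) If a split turns the cell $S$ into $S'$, then $\rho\, w(S')\le w(S)$.*

*(b) Suppose that a sample undergoes $t$ splits, with arbitrary weights and possibly other queries in between, and is still open. Then the product of the $t$ odds is at least $2^t/5$.*

*Proof.* (a) We may assume $w(S)>0$. By definition, $w(S\setminus A)\le w(S)/2$. Removing the lightest element of $A$ leaves a weight that is below $w(S)/2$ and at least $(1-1/|A|)\,w(A)$.

(b) The heaviest $\lceil|S|/2\rceil$ labels carry at least half of the weight, so $|A|\le(|S|+1)/2$. Let $a_1,\dots,a_q$ be the sizes of the cell just after the splits answered by yes. Then $a_i-1\ge2(a_{i+1}-1)$ and $a_q\ge2$, so $a_{q-i}-1\ge2^i$. The product of the odds is $2^t$ divided by

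$$\prod_{i=1}^q\Big(1+\frac1{a_i-1}\Big)\le\prod_{i\ge0}(1+2^{-i})\le 2\cdot\frac32\cdot e^{1/2}<5 .\qquad∎$$

### 3.2. Betting Search

Each label bets on its own survival, and spends its winnings to be counted.

**Definition 3 (Tickets).** A *ticket* consists of a label $y$, a nonempty set $K\subset J(y)$, and a nonnegative value. It is destroyed as soon as $K\not\subset J(y)$. The *wealth* $W(y)$ is the total value of the tickets of $y$.

To *endow* $y$ with an amount $c$ is to create, for each nonempty $K\subset J(y)$, a new ticket $(y,K)$ of value

$$c\,2^{-|K|}\binom{V(y)}{|K|}^{-1}.$$

These values sum to at most $c$.

> **Algorithm 1: Betting Search**
>
> Endow every label with $n/m$. Then, for rounds $r=1,2,\dots$:
>
> 1. **Split.** Take each open sample $j$ in turn. For $y\in S_j$, let $w(y)$ be the total value of the tickets $(y,K)$ with $j\in K$. Split $j$ with these weights. Multiply the value of each surviving ticket with $j\in K$ by the odds $\rho$.
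> 2. **Check.** While some label satisfies $0<V(y)\le\max(I(y),W(y))$, ask every $j\in J(y)$ whether $Y_j=y$.
> 3. **Endow.** Endow with $1$ each label for which $I(y)$ became positive during this round.

The tickets need not be listed. Within one endowment, the value of $(y,K)$ is a function of $|K|$ times $\prod_{j\in K}x_j$, where $x_j$ is the product of the odds of sample $j$ since that endowment. Hence $W(y)$ and $w(y)$ are combinations of elementary symmetric polynomials, and each takes $O(n^2)$ arithmetic operations to compute.

A subscript $r$ denotes the state just after step 2 of round $r$, and the subscript $0$ denotes the initial state.

**Theorem 2 (Betting Search performance).** *On every batch, Algorithm 1 has the following properties.*

*(a) The checks use at most $3n$ queries over all rounds.*

*(b) For every $g\in\{1,\dots,n\}$ and every round $r\ge L(g)+13$, each label satisfies $V_r(y)=0$ or $U_r(y)<g$.*

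By (b), each label is by then either counted exactly or certified to occur fewer than $g$ times. Taking $y=Y_j$ and $g=N(Y_j)$ shows that sample $j$ is split at most $L(N(Y_j))+14$ times.

ACP call a code $1$-balanced if it gives each label at most its Shannon length, rounded up. Apart from the naming share and a constant number of queries per sample on average, Algorithm 1 is $1$-balanced for the unknown frequencies of the batch itself.

### 3.3. Proofs

*Proof of Theorem 2(a).* Before a split of sample $j$, the tickets with $j\in K$ are worth $w(S)$ in total. Afterwards they are worth at most $\rho\,w(S')\le w(S)$, by Lemma 2(a). Checks only destroy tickets. Total wealth therefore increases only through endowments. These amount to at most $n$ initially, and to at most $n$ afterwards, since at most $n$ labels occur.

A check of $y$ empties $J(y)$. So it happens at most once, and destroys all the wealth of $y$. Its cost is at most $N(y)+W(y)$, where $W(y)$ is the wealth just before the check. Summing over labels gives at most $n+2n$ queries. ∎

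For part (b), we show that a label which survives too long becomes rich enough to be checked.

**Lemma 3.** *Suppose that $y$ is endowed with $c$ at the end of round $\tau\ge0$, and that $s=V_r(y)>0$ for some $r>\tau$. Then*

$$r-\tau<\log\frac{10e\,V_\tau(y)}{s}+\frac1s\log\frac sc .$$

*Proof.* Let $v=V_\tau(y)$ and $K=J_r(y)$. The endowment created a ticket $(y,K)$, which still exists. Since $\binom vs\le(ev/s)^s$, its initial value was at least $c\,(s/(2ev))^s$. Each of the $s$ samples in $K$ has since been split $r-\tau$ times and is still open. By Lemma 2(b),

$$W_r(y)\ge c\Big(\frac{2^{r-\tau}s}{10ev}\Big)^s .$$

Step 2 has ended without checking $y$, so $W_r(y)<s$. Taking logarithms gives the claim. ∎

*Proof of Theorem 2(b).* Suppose that $r\ge1$, $s=V_r(y)>0$ and $U_r(y)\ge g$. We show that $r<L(g)+13$. As $y$ has not been checked, $I_r(y)<s$, and therefore $s>g/2$.

Let $\tau\le r$ be the round in which $I(y)$ became positive, with $\tau=r$ if $I_r(y)=0$. Put $v=V_{\tau-1}(y)$. Since $I_{\tau-1}(y)=0$, we have $v=U_{\tau-1}(y)\ge g$. We also have $v\ge s$.

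Lemma 3, applied to the initial endowment, gives

$$\tau-1<\log\frac{10en}{v}+\frac1v\log\frac{mv}{n}. \tag{2}$$

This also holds when $\tau=1$, since then $v=n$. Applied to the endowment of round $\tau$, with $V_\tau(y)\le v$, the lemma gives

$$r-\tau<\log\frac{10ev}{s}+\frac{\log s}{s}. \tag{3}$$

This also holds when $\tau=r$, since $v\ge s$.

Now add (2) and (3). We have $\log(n/s)<\log(n/g)+1$ and, because $v\ge g\ge1$,

$$\frac1v\log\frac{mv}n\le\frac1g\log^+\frac{mg}n+\frac{\log v}{v}.$$

Since $(\log x)/x<0.54$ for $x\ge1$ and $\log(10e)<4.77$, we obtain

$$r<L(g)+2+2(4.77)+2(0.54)<L(g)+13 .\qquad∎$$

## 4. Truncated Betting Search

The guarantee of Theorem 2 holds for every threshold at once. We can therefore stop at the depth of the mode, as ACP do, without knowing that depth in advance.

> **Algorithm 2: Truncated Betting Search**
>
> Run Algorithm 1. Stop after the first round at whose end every label with $V(y)>0$ satisfies $U(y)<\max_zI(z)$. Return the labels that maximize $I$.

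**Theorem 3 (Truncated Betting Search performance).** *On every batch, Algorithm 2 returns exactly the set of modes, identifies all their occurrences, and uses*

$$T\le n\log\frac nf+\frac nf\log\frac{mf}n+17n$$

*queries.*

In the statistical setting of ACP, this gives a bound for every sample size.

**Corollary 4.** *If the samples are drawn independently from a distribution whose largest mass is $p_1$, then Algorithm 2 finds the empirical modes with*

$$\mathbb E[T]\le n\log\frac1{p_1}+18n+\frac{2\log m}{p_1}.$$

The rate of $\log(1/p_1)+O(1)$ queries per sample is thus reached as soon as $n\ge(\log m)/p_1$, with no earlier batch. If one only wants the population mode with a given confidence, the elimination algorithms of ACP can be cheaper, since they do not certify an empirical mode.

### 4.1. Proofs

*Proof of Theorem 3.* When the algorithm stops, a label with $V(y)>0$ has $N(y)\le U(y)<\max_zI(z)\le f$, so it is not a mode. Every other label has $I(y)=N(y)$. This proves correctness.

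Let $r=\lceil L(f)+13\rceil$. By Theorem 2(b), every label with $U_r(y)\ge f$ has $V_r(y)=0$. In particular each mode has $I_r(y)=f$, and the stopping condition holds. There are thus at most $L(f)+14$ rounds, each with at most $n$ splits. The checks add at most $3n$ queries. ∎

*Proof of Corollary 4.* Let $B$ be the count of a label of mass $p_1$, which is binomial. We have $f\ge\max(1,B)\ge(B+1)/2$ and $\mathbb E[1/(B+1)]\le1/((n+1)p_1)$. Hence $\mathbb E[n/f]\le2/p_1$. Apply Jensen's inequality to the first term of Theorem 3, and $\log(mf/n)\le\log m$ to the second. ∎

## 5. Optimality among Deterministic Strategies

Theorem 1 accounts for the first term of Theorem 3. The second term pays for the names of $n/f$ labels, although Problem 1 asks for only one. This payment turns out to be necessary, even when every label other than the mode occurs only once.

**Theorem 5 (Optimality for every histogram).** *For every histogram $h$ with top count $f$,*

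$$\frac{nL(f)+17n}{53}\le D(h)\le nL(f)+17n .$$

Up to a universal factor, the difficulty of a histogram thus depends only on its largest entry. In the worst case, the two terms of $nL(f)$ must moreover be paid together, each with constant one.

**Theorem 6 (Optimality of the leading constants).** *Let $n=kf$ for integers $k,f\ge1$.*

*(a) Suppose that $f\ge2$ and $m\ge2k$. For every exact deterministic strategy, there is a batch with a unique mode, of count $f$, on which*

$$T\ge nL(f)-\frac{2n}{f}\log n-3n .$$

*In particular, $T\ge nL(f)-5n$ if $f\ge\log n$.*

*(b) Suppose that $m\ge k$. Every strategy that always returns the set of all modes, even a randomized one, has $\mathbb E[T]\ge nL(f)-2n$ on some batch with top count $f$.*

### 5.1. Proof of Theorem 5

The upper bound is Theorem 3. Write $D=D(h)$. If fewer than $n/2$ samples are queried, the others could all carry one label different from the output. Together with Theorem 1, this gives

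$$n\le2D,\qquad n\log(n/f)\le D+3n. \tag{4}$$

It remains to prove that

$$\frac nf\log\frac{mf}n\le4(D+n), \tag{5}$$

since (4) and (5) yield $nL(f)+17n\le5D+24n\le53D$.

If $f>n/2$, the mode is unique and may be any label. Then $D\ge\log m$, which implies (5).

Assume now that $f\le n/2$, and let $q=\lfloor n/(2f)\rfloor\ge n/(4f)$. We claim that

$$D\ge q\,\big(\log(m/n)-2\big). \tag{6}$$

This implies (5), because $\log(m/n)=\log(mf/n)-\log f$ and $q(2+\log f)\le2qf\le n$.

Let $d\le n$ be the number of entries of $h$, and let $M=\lfloor m/d\rfloor$. If $M<2$, the right side of (6) is negative, so assume $M\ge2$. Partition the samples into $d$ classes whose sizes are given by $h$. Form $q$ disjoint groups by adding classes to a group until its size exceeds $f$. Each group has size at most $2f$, so there are enough classes.

If group $b$ has $d_b$ classes, give it a private pool $P_b$ of $Md_b$ labels. Give each leftover class a private label, and answer its queries truthfully.

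Call group $b$ *active* while $|P_b|\ge2d_b$. When a sample of an active group is queried with a set $S$, answer so as to keep the larger of $P_b\cap S$ and $P_b\setminus S$. That set becomes the new pool. When the group ceases to be active, its pool still has at least $d_b$ labels. Assign distinct labels of the pool to its classes, and answer truthfully from then on. At all times, the answers are consistent with a batch of histogram $h$.

The strategy cannot stop while a group is active. Indeed, that whole group could carry one label of its pool other than the output, with all remaining classes carrying distinct labels. This label would occur more than $f$ times and be the only mode.

Each query at most halves a pool. Every group therefore receives at least $\log M-1\ge\log(m/n)-2$ queries, which proves (6). ∎

### 5.2. Proof of Theorem 6

**Part (a).** The previous adversary fixed its groups in advance. We now hide both the groups and their labels, and count the resulting transcripts.

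Consider the completion of the strategy. Call a node *low* if $\max_yU(y)<f$ holds at that node and at none of its strict ancestors. The root is not low.

*The adversary.* Let $M=\lfloor m/k\rfloor\ge2$, and fix disjoint sets $B_1,\dots,B_k$ of $M$ labels each. A *scenario* consists of an ordered partition of the samples into groups $G_1,\dots,G_k$ of size $f$, together with labels $z_b\in B_b$. The number of scenarios is

$$M^k\frac{n!}{(f!)^k}\ge\Big(\frac m{2k}\Big)^k\Big(\frac ke\Big)^n. \tag{7}$$

Given a scenario, call $j\in G_b$ *cornered* if $S_j\cap B_b=\{z_b\}$. Initially no sample is cornered. Answer a query on $j\in G_b$ as if $Y_j=z_b$, unless this would leave all of $G_b$ cornered.

In that case give the opposite answer, and call $j$ the *defector* of $G_b$. The other members were already cornered, so $j$ was not. Its new cell therefore contains some $z_b'\in B_b\setminus\{z_b\}$, and we answer its later queries as if $Y_j=z_b'$. The exception cannot recur in this group.

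At every moment, each group has one member whose cell meets $B_b\setminus\{z_b\}$, while the cells of the other members contain $z_b$. As $f\ge2$, the box always contains a batch with top count at most $f-1$. By Lemma 1, the adversary's path reaches a low node.

*Counting low nodes.* At that node $U(z_b)<f$, so every group has a defector. The other $f-1$ members of $G_b$ are cornered, and they are the only samples whose cells contain $z_b$.

The scenario can therefore be recovered from the node and two indices per group, namely the defector and one other member $i$. The set $S_i\cap B_b$ reveals $z_b$, and the cells containing $z_b$ reveal the non-defectors. At most $n^{2k}$ scenarios thus lead to the same low node. By (7) and $k\le n/2$, some low node has depth

$$t\ge k\log\frac m{2k}+n\log\frac ke-2k\log n\ge nL(f)-2n-2k\log n .$$

*A hard batch.* Consider the parent of this node, and let $j$ be the sample queried there. At the parent, some label $y$ has $U(y)\ge f$. Only the cell of $j$ changes between the two nodes, so every label lies in at most $f-1$ cells other than $S_j$. Hence $U(y)=f$ and $y\in S_j$ at the parent.

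Choose a batch in the parent's box that gives $y$ to these $f$ samples. Every other label occurs at most $f-1$ times, so $y$ is its unique mode. The completion asks at least $t$ queries on this batch, and the original strategy asks at least $t-n$.

**Part (b).** Draw a batch uniformly among those with $k$ labels occurring $f$ times each. Their number is

$$\binom mk\frac{n!}{(f!)^k}\ge(m/k)^k(k/e)^n\ge2^{\,nL(f)-2n}.$$

It suffices to show that no two of them reach the same leaf. For $k=1$, their outputs differ. For $k\ge2$, changing any single sample of such a batch removes its old label from the set of modes. The box of its leaf therefore contains no other batch. ∎

## 6. Randomized Search

A deterministic strategy pays for many names because it cannot cheaply tell whether a group of samples carries one label or several. Random questions detect such a disagreement quickly. We combine them with Algorithm 1, run on hashed labels.

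> **Algorithm 3: Hashed Search**
>
> Draw a uniformly random map $\phi:\mathcal Y\to\{1,\dots,n\}$, and initialize Algorithm 1 on the batch $(\phi(Y_j))$. When a hash value $c$ reaches $V(c)=0$, the samples with that value, if any, become a *cluster*. Repeat the following.
>
> Let $u=\max\{U(c):V(c)>0\}$, with $\max\emptyset=0$. If no cluster has size at least $u$, run one more round of Algorithm 1. Otherwise *test* a largest cluster $G$:
>
> 1. Up to $\lceil\log(n/|G|)\rceil$ times, draw a uniformly random $S\subset\mathcal Y$ and query all of $G$ with it. If the answers disagree, divide $G$ into two clusters accordingly and end the test.
> 2. If no disagreement appeared, identify one member of $G$ by binary search, and ask the others whether they share its label. If they all do, return this label. Otherwise divide $G$ accordingly.

**Theorem 7 (Hashed Search performance).** *Algorithm 3 is exact, and on every batch*

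$$\mathbb E[T]\le n\log(n/f)+23n+2\lceil\log m\rceil .$$

Together with Theorem 1, this gives the min-entropy an operational meaning. For every histogram with $n\ge\log m$, the optimal expected number of queries per sample is $\log(n/f)$, up to a universal additive constant.

### 6.1. Proofs

*Correctness.* The occurrences of a label either lie in a single cluster or have a hash value $c$ with $V(c)>0$. In the second case there are at most $u$ of them. Every tested cluster therefore has size at least $f$, and a returned label is a mode. Each test either returns or divides a cluster, so there are finitely many tests.

*Cost of the rounds.* For an alphabet of size $n$, formula (1) gives $L(f)\le\log(n/f)+1$. After round $\lceil L(f)+13\rceil$, Theorem 2(b) shows that $u<f$ and that the occurrences of a mode lie in a cluster. No further round is run. Algorithm 1 thus uses at most $n\log(n/f)+18n$ queries.

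*Cost of the tests.* Call a cluster *mixed* if it contains at least two labels. Each random set divides a mixed cluster with probability at least $1/2$. Its test therefore reaches step 2 with probability at most $|G|/n$. Conditionally on the past, the expected cost of this test is at most

$$2|G|+\frac{|G|}n\big(\lceil\log m\rceil+|G|\big)\le|G|\Big(3+\frac{\lceil\log m\rceil}{n}\Big).$$

Let $X_j$ be the number of labels of the batch, other than $Y_j$, whose hash value is $\phi(Y_j)$. Then $\mathbb E[X_j]\le1$. Each test of a mixed cluster containing $j$ removes at least one such label from the cluster of $j$. The sizes of the tested mixed clusters therefore sum to at most $\sum_jX_j$. These tests cost at most $3n+\lceil\log m\rceil$ in expectation.

The only other test is the last one, on a cluster of size $f$. It costs at most $f(\log(n/f)+2)+\lceil\log m\rceil\le2n+\lceil\log m\rceil$. Adding the three contributions proves the theorem. ∎

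### Aside on Returning to a Sample

Our algorithms rely on the freedom, granted by the model of ACP, to come back to an earlier sample. Call a strategy *single-visit* if the indices it queries form a nondecreasing sequence.

**Proposition 8.** *Let $m\ge3$ and $2\lceil n/m\rceil+2\le f\le n$. Every exact single-visit strategy, even a randomized one, has $\mathbb E[T]\ge(n-f)\log(m/e)$ on some batch with a unique mode, of count $f$.*

*Proof.* Let $c=\lceil n/m\rceil$. Cut the first $n-f$ positions into consecutive blocks of length $m$, the last possibly shorter. Consider the prefixes that have distinct labels within each block. All their counts are at most $c$. There are at least $(m/e)^{n-f}$ of them, because $m(m-1)\cdots(m-i+1)\ge(m!)^{i/m}\ge(m/e)^i$ for $i\le m$.

Extend each prefix by bringing one fixed label to count $f$, and giving the remaining positions, at most $c$ of them, to a second label. Since $2c<f$, the first label is the unique mode.

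We claim that an exact deterministic single-visit strategy identifies the whole prefix. Otherwise, let $i\le n-f$ be the first sample that it leaves behind with two labels $y,y'$ in its cell. At that moment, none of the $n-i\ge2c+2$ later samples has been queried. Redefine them so that, apart from sample $i$, the labels $y$ and $y'$ have equal counts of at least $c+1$. If one sample is left over, give it a third label. Every other label then has count at most $c+1$. The choices $Y_i=y$ and $Y_i=y'$ produce the same answers but different unique modes, a contradiction.

Distinct prefixes thus reach distinct leaves, and a uniformly random prefix gives the bound. ∎

For large $n$ and $m$, certifying even a 90% majority therefore takes $\Omega(n\log m)$ queries with single visits, against $O(n+\log m)$ when samples can be revisited.

## Conclusion

The savings of Truncated Search require neither independent samples nor a previously learnt tree. The mode of an arbitrary batch can be certified at its min-entropy plus a constant per sample, together with a naming cost. This cost is $O(\log m)$ with random questions and $(n/f)\log(mf/n)$ without them.

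We have not optimized the terms linear in $n$, and with the present constants the algorithms improve on plain binary search only for large label sets. When $f<\log n$ and only one mode is requested, the deterministic cost is determined up to a constant factor, but we have not determined it to within $O(n)$.

## References

- Arnal, C., Cabannes, V. and Perchet, V. (2024). Mode estimation with partial feedback. *Conference on Learning Theory*, PMLR 247. Full version: arXiv:2402.13079.
- Berlekamp, E. R. (1964). *Block Coding with Noiseless Feedback*. PhD thesis, MIT.
- Conitzer, V. and Sandholm, T. (2005). Communication complexity of common voting rules. *ACM Conference on Electronic Commerce*.
- Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms* 55.
- Dobkin, D. and Munro, J. I. (1980). Determining the mode. *Theoretical Computer Science* 12.
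- Erdős, P. and Selfridge, J. L. (1973). On a combinatorial game. *Journal of Combinatorial Theory, Series A* 14.
- Fano, R. M. (1949). *The Transmission of Information*. Technical Report 65, Research Laboratory of Electronics, MIT.
- Gagie, T. and Nekrich, Y. (2008). Worst-case optimal adaptive prefix coding. arXiv:0812.3306.
- Gao, F., Guibas, L. J., Kirkpatrick, D. G., Laaser, W. T. and Saxe, J. (1993). Finding extrema with unary predicates. *Algorithmica* 9.
- Kelly, J. L. (1956). A new interpretation of information rate. *Bell System Technical Journal* 35.
- Kuhn, F., Locher, T. and Schmid, S. (2008). Distributed computation of the mode. *ACM Symposium on Principles of Distributed Computing*.
- Misra, J. and Gries, D. (1982). Finding repeated elements. *Science of Computer Programming* 2.
- Shah, D., Choudhury, T., Karamchandani, N. and Gopalan, A. (2020). Sequential mode estimation with oracle queries. *AAAI Conference on Artificial Intelligence*.
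- Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Technical Journal* 27.
- Vitter, J. S. (1987). Design and analysis of dynamic Huffman codes. *Journal of the ACM* 34.
- Yao, A. C.-C. (1979). Some complexity questions related to distributive computing. *ACM Symposium on Theory of Computing*.
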